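# The stability threshold for directed sensing in well-spread bearing formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear bearing-based formation law converges for every infinitesimally bearing rigid undirected formation, and it is known to diverge for some small directed ones. We determine, up to constant factors, how much directed sensing it tolerates in a large network. Consider any formation that fills the unit cube of $\mathbb R^d$, $d\ge2$, with density bounded above and below. Let the agents sense each other within range $r$ and have about $k$ neighbors, where $k$ and $1/r$ are large. If at most $ckr$ directed edges are deleted at each agent, the formation stays bearing equivalent and the law converges. Conversely, in every such formation one can delete at most $C(1+kr)$ directed edges at each agent so that the law diverges exponentially. For generic positions, the divergent formation is still bearing equivalent. We also find the order of the worst divergence rate, and show that the tolerable relative error in the edge gains has order $r$. The constants depend only on the dimension and on the uniformity of the formation.

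## 1. Introduction

In bearing-based formation control, the target shape is described by the directions between neighboring agents. For undirected sensing, bearing rigidity decides whether the shape can be reached (Zhao and Zelazo, 2016). Cameras and occlusions make sensing one-way, however, and the closed loop is then governed by a nonsymmetric bearing Laplacian.

Zhao and Zelazo (2015) conjectured that this matrix never has an eigenvalue with negative real part. Sun, Zhao and Zelazo (2023) proved this for acyclic graphs and refuted it in general with a four-agent example. They asked for conditions that guarantee a stable spectrum and the correct null space, the latter property being *bearing equivalence*. For related bearing-only laws, convergence is known for leader-first-follower graphs and their extensions (Trinh et al., 2019; Shi and Zelazo, 2025), and for acyclic graphs and directed cycles (Karimian and Tron, 2020). For distance-based control, Theran et al. (2026) give stability certificates at a given target and a combinatorial theory of the acyclic case.

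These results do not say whether instability matters in a large network with good geometry. One might expect it to disappear when the agents are evenly spread, each has many neighbors, and almost every link is two-way. We show that it does not, and we locate the threshold. Our setting is an arbitrary *well-spread* formation in a cube (Definition 1), with range $r$ and about $k$ neighbors per agent, where $k$ and $1/r$ are large. The number of directed edges per agent whose loss can destabilize it has order
$$1+kr .$$
The graph has diameter of order $1/r$. Once the diameter exceeds the degree, a bounded number of lost edges per agent therefore suffices, however large the degree is. In contrast, bearing equivalence at generic positions survives the loss of a fixed fraction of the edges at every agent.

Other forms of fragility are known. Mou et al. (2016) showed that mismatched desired distances set rigid formations in motion. Tegling, Bamieh and Sandberg (2023) showed that consensus of second and higher order can lose stability as a network grows. Here the agents are single integrators and all desired bearings are consistent. Scalar consensus with such agents has no unstable eigenvalue for any nonnegative weights.

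The proof rests on one difference between scalars and vectors. A slowly turning vector field can have mean zero without vanishing anywhere. We show that small changes of the gains turn such a field into an unstable left eigenvector, up to an error that does not remove the instability. A discrepancy theorem then converts the gains into deleted edges.

Section 2 collects the tools. Section 3 states the main theorem and derives the basic estimates. Sections 4 and 5 treat the two sides of the threshold, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,e_2,\dots$ for standard basis vectors, and $P_z=I_d-zz^T/\|z\|^2$. The letters $c,C$ denote positive constants that depend only on $d$ and on the parameter $\kappa$ of Definition 1. They may change from line to line. Estimates for real vectors are extended to complex vectors through real and imaginary parts.

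### 2.2 Preliminaries on bearing Laplacians

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ agents with distinct target positions $p_i\in\mathbb R^d$. We regard each edge as two directed edges, or *arcs*, and let $\mathcal E$ be the set of arcs. The arc $(i,j)$ has tail $i$ and means that $i$ senses $j$. Put $P_{ij}=P_{p_j-p_i}$. For $w\in\mathbb R^{\mathcal E}$ define
$$(L_wv)_i=\sum_{j:(i,j)\in\mathcal E}w_{ij}P_{ij}(v_i-v_j).$$
The control law is
$$\dot x=-L_wx. \tag{1}$$
If $w\in\{0,1\}^{\mathcal E}$, then $L_w$ is the bearing Laplacian of a directed subgraph, and (1) is the law of Zhao and Zelazo (2015). The undirected bearing Laplacian is $L_{\mathbf 1}$.

Let $\mathcal T=\mathrm{span}\{\mathbf 1\otimes I_d,p\}$ be the space of translated and scaled copies of the target. Always $L_w\mathcal T=0$. A directed formation is *bearing equivalent* if its bearing Laplacian and its bearing rigidity matrix both have null space $\mathcal T$. The second null space lies between $\mathcal T$ and the first (Sun et al., 2023), so the condition is $\mathrm{Null}(L_w)=\mathcal T$.

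### 2.3 Useful results from analysis and matrix theory

Let $Y$ be either $I_d$ or a unit row vector. These choices form a compact set. Define
$$\mathcal M_Y=\{\lambda I_d+W:\ \lambda\in\mathbb R,\ W^T=-W,\ YW=0\},$$
and let $\mathcal T_Y$ be the space of affine vector fields with gradient in $\mathcal M_Y$. We identify a field $t$ with the vector $(t(p_i))_i$, so that $\mathcal T_{I_d}=\mathcal T$. Every $t\in\mathcal T_Y$ satisfies
$$YP_{x-z}\,(t(x)-t(z))=0\qquad(x\ne z). \tag{2}$$

A field $f$ on a box with $\nabla f=\lambda(x)I_d+W(x)\in\mathcal M_Y$ everywhere belongs to $\mathcal T_Y$. It suffices to check this for $Y=e_1^T$. Then $\partial_lf_1=\partial_1f_l=0$ for $l\ge2$. Hence $\partial_l\lambda=\partial_1\partial_lf_1=0$ and $\partial_1\lambda=\partial_2\partial_1f_2=0$. Thus $\lambda$ is constant, and $f-\lambda x$ has a skew gradient and is affine.

Let $\mathcal M_*$ be $\mathbb RI_2$ if $d=2$, and the span of $I_d$ and all skew matrices if $d\ge3$. It contains every $\mathcal M_Y$. Its complexification contains no matrix of rank one. Indeed, for $d\ge3$ the symmetric part of such a matrix would be a multiple of $I_d$ of rank at most two, hence zero, and skew matrices have even rank.

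**Lemma 1** (Korn inequality). *Let $\mathcal M\subset\mathbb R^{d\times d}$ be a subspace whose complexification contains no matrix of rank one. Let $B$ be a box and $1<q<\infty$. The fields $t$ with $\nabla t\in\mathcal M$ everywhere form a finite-dimensional space of polynomials. For every $f\in W^{1,q}(B;\mathbb R^d)$, one of them satisfies*
$$\|f-t\|_{W^{1,q}(B)}\le C(\mathcal M,B,q)\,\|\mathrm{dist}(\nabla f,\mathcal M)\|_{L^q(B)}.$$

This is the inequality of Aronszajn and Smith for $\mathbb C$-elliptic operators; see Diening and Gmeineder (2021, Theorem 1.3 and Section 3.1). The version there has the additional term $\|f\|_{L^q}$ on the right and no $t$. The usual argument with Rellich's theorem gives the form above.

**Lemma 2** (Kyng, Luh and Song, 2020, Theorem 1.4). *Let $\xi_l$ be independent real random variables with finite support, and let $a_l$ be vectors. There are values $\omega_l$ in the supports of the $\xi_l$ such that*
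$$\Big\|\sum_l(\mathbb E\xi_l-\omega_l)a_la_l^*\Big\|\le4\Big\|\sum_l\mathrm{Var}(\xi_l)(a_la_l^*)^2\Big\|^{1/2}.$$

Eigenvalues of large nonsymmetric matrices can be very sensitive to perturbations. The next lemma uses the standard method of perturbation determinants to obtain a bound that is independent of the matrix size.

**Lemma 3.** *Let $X$ and $G=G^*\succeq0$ be operators on a finite-dimensional complex Hilbert space. Let $0<\eta\le z_0$, and suppose that*

1. *$\|X\|\le b$, and $X=K+X'$ with $\mathrm{rank}\,K\le R$ and $\|X'\|\le1/2$;*
2. *the Hermitian part of $I+X+z_0G$ is at least $I/2$;*
3. *$I+X+\eta G$ is singular.*

*Then there is $\delta_0>0$, depending only on $b,R,\eta,z_0$, with the following property. Whenever $\|E\|\le\delta_0$, the operator $I+X+E+zG$ is singular for some $z$ with $\mathrm{Re}\,z>\eta/2$.*

*Proof.* Let $\|E\|\le1/4$ and $\mathrm{Re}\,z\ge0$. The operator $A_E(z)=I+X'+E+zG$ has Hermitian part at least $I/4$, so its inverse has norm at most $4$. Factor $K=K_1K_2$ through $\mathbb C^R$, with $\|K_1\|\le b+1$ and $\|K_2\|\le1$. The analytic function
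$$F_E(z)=\det(I+A_E(z)^{-1}K)=\det(I_R+K_2A_E(z)^{-1}K_1)$$
vanishes exactly where $I+X+E+zG$ is singular. It satisfies $|F_E|\le\Gamma:=(4b+5)^R$. Since $F_0(\eta)=0$ and $\|A_E^{-1}-A_0^{-1}\|\le16\|E\|$, we have $|F_E(\eta)|\le C(b,R)\|E\|$.

At $z_0$, assumption 2 gives $\|(A_E+K)^{-1}\|\le4$. As $1/F_E=\det(I-(A_E+K)^{-1}K)$, it follows that $|F_E(z_0)|\ge1/\Gamma$.

Suppose $F_E$ has no zero in $\mathrm{Re}\,z>\eta/2$. Then $\log(\Gamma/|F_E|)$ is nonnegative and harmonic there, and at most $2\log\Gamma$ at $z_0$. Harnack's inequality bounds its value at $\eta$ in terms of $\Gamma,\eta,z_0$. This is impossible when $\|E\|$ is small enough. ∎

## 3. Notion of a well-spread formation

Let $\nu\ge3$ be the integer, depending only on $d$, that is fixed in the proof of Lemma 4. Put $\theta=1/(9\nu\sqrt d)$.

**Definition 1** (Well-spread formation). Let $0<r\le1$ and $k,\kappa\ge1$. An undirected formation with distinct positions in $[0,1]^d$ is *$(r,k,\kappa)$-well-spread* if

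- agents at distance at most $r$ are adjacent, and adjacent agents are at distance at most $\kappa r$;
- each agent has at most $k$ neighbors, and each ball of radius $\theta r$ centered in the cube contains at least $k/\kappa$ agents.

No periodicity or randomness is assumed. We measure the departure from undirected sensing by the *loss* of $w\in[0,1]^{\mathcal E}$,
$$\mathrm{loss}(w)=\max_i\sum_{j:(i,j)\in\mathcal E}\big[(1-w_{ij})+(1-w_{ji})\big].$$
For a directed subgraph, this is the largest number of deleted arcs at one agent. It is the measure used in the study of local resilience of graphs (Sudakov and Vu, 2008). A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

**Theorem 1.** *For every $d\ge2$ and $\kappa\ge1$ there are $c,C>0$ such that every $(r,k,\kappa)$-well-spread formation has the following properties.*

**I.** *If $w\in[0,1]^{\mathcal E}$ has loss at most $ckr$, then $\mathrm{Null}(L_w)=\mathcal T$. Every solution of (1) converges to a point of $\mathcal T$, and*
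$$\mathrm{dist}(x(\tau),\mathcal T)\le e^{-ckr^2\tau}\,\mathrm{dist}(x(0),\mathcal T).$$

**II.** *If $w\in[0,1]^{\mathcal E}$ has loss at most $m$, then every eigenvalue of $L_w$ has real part at least $-Cm^2/k$.*

**III.** *If $C(1+kr)\le m\le ck$, then some directed subgraph with loss at most $m$ has a bearing Laplacian with an eigenvalue of real part at most $-cm^2/k$. If $p$ is generic, this directed formation is bearing equivalent.*

**IV.** *If $Cr\le\varepsilon\le c$, then there are gains $w\in[1-\varepsilon,1]^{\mathcal E}$ such that $\mathrm{Null}(L_w)=\mathcal T$ and $L_w$ has an eigenvalue of real part at most $-c\varepsilon^2k$.*

An unstable subgraph has loss at least one. So when $k$ and $1/r$ exceed a constant, Parts I and III show that the least loss of an unstable subgraph has order $1+kr$. Gains in $[1-\varepsilon,1]$ have loss at most $2\varepsilon k$, so Parts I and IV show that the gain margin has order $r$. By Part II, both divergence rates have the optimal order.

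### 3.1 Local rigidity

Let $N$ be the power of two in $[2\sqrt d/r,\,4\sqrt d/r)$. Let $h\in[1/N,1]$ be a power of two, to be chosen later. No constant will depend on $h$.

Multiply all positions by $Nh$, which does not change $L_w$. The agents now lie in $\Omega=[0,Nh]^d$. Divide $\Omega$ into *blocks* $B_\alpha=\alpha+[0,1]^d$, where $\alpha\in\mathbb Z^d$, and into *cells* of side $h$. Divide each cell into $\nu^d$ equal *subcells*. An agent on the boundary of several cells is assigned to one of them. A cell is considered to touch itself. Definition 1 gives the following.

- Agents in touching cells are adjacent, and edges have length at most $Ch$.
- Each cell contains at most $2k$ agents, and each subcell contains at least $k/\kappa$ agents in its interior.

For a cell $a$, let $U_a\subset\Omega$ be a box of cells of diameter at most $Ch$ that contains the cells touching $a$ and all neighbors of agents in $a$. For $s\in\{1,2\}$ and a union of cells $U$, put
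$$\rho_{ij}(v)=\frac{P_{ij}(v_i-v_j)}h,\qquad |v|_{U,s}=\Big(\frac1k\sum_{i\in U}\|v_i\|^s\Big)^{1/s},$$
$$\mathcal R_{U,s}(Y,v)=\Big(\frac1{k^2}\sum_{(i,j)\in\mathcal E,\ i,j\in U}\|Y\rho_{ij}(v)\|^s\Big)^{1/s}.$$
Every affine field $t$ satisfies
$$\sup_a\|t\|+h\|\nabla t\|\le C|t|_{a,s}. \tag{3}$$
Indeed, each subcell of $a$ contains an agent at which $\|t\|\le C|t|_{a,s}$. Comparing opposite corner subcells bounds the gradient of each component.

**Lemma 4.** *For every cell $a$ and all $Y,s,v$, some $t\in\mathcal T_Y$ satisfies*
$$|v-t|_{U_a,s}\le Ch\,\mathcal R_{U_a,s}(Y,v).$$

*Proof.* Let $Q=(0,1)^d$. We first find a finite, affinely spanning set $Z\subset Q$ such that, for every $Y$:

(a) for each $x\in[-1,2]^d$, the matrices $YP_{x-z}$ with $z\in Z\setminus\{x\}$ have no common nonzero null vector;

(b) every field on $Z$ that satisfies (2) is the restriction of an element of $\mathcal T_Y$.

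Suppose $YP_{x-z}\xi=0$ for all $z\in Q\setminus\{x\}$, and let $y^T$ be a row of $Y$. Then $(y^T\xi)\|g\|^2=(y^Tg)(\xi^Tg)$ on an open set of $g$, hence for all $g$. Taking $g\perp y$ gives $y^T\xi=0$, and then $\xi=0$. Finitely many $z$ already force this, and they continue to do so for nearby $x$ and $Y$. By compactness, some finite, affinely spanning set $Z_0$ satisfies (a).

Now let $f$ be any field on $Q$ that satisfies (2). By (a), $f(x)$ locally solves a linear system of full column rank with smooth coefficients, so $f$ is smooth. Letting $z\to x$ along a direction $g$, we find that $M=\nabla f(x)$ satisfies
$$(y^TMg)\|g\|^2=(y^Tg)\,g^TMg$$
for all $g$ and every row $y^T$ of $Y$. The polynomial $\|g\|^2$ is irreducible over $\mathbb R$. Thus $g^TMg=\lambda\|g\|^2$ and $y^TM=\lambda y^T$. This says that $M\in\mathcal M_Y$, so $f\in\mathcal T_Y$.

Fix $Y$. On a finite set $Z\supset Z_0$, a solution of (2) is determined by its values on $Z_0$. The space of these values decreases as $Z$ grows, so it is smallest for some $Z$. A solution on this $Z$ extends uniquely to every larger finite set, hence to $Q$, and so lies in $\mathcal T_Y$. Thus (b) holds for this $Z$ and all its finite supersets.

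The null space of the system in (b) always contains $\mathcal T_Y$, whose dimension is locally constant in $Y$. Property (b) therefore says that the system has the largest possible rank. It persists for nearby $Y$, and by compactness one set $Z$ works for all $Y$. For the same reason, we can fix $\nu$ so that (a) and (b) persist when each point of $Z$ moves by at most $\sqrt d/\nu$, with the relevant singular values bounded below. We also require that the points of $Z$ lie in distinct subcells.

Place a scaled copy of $Z$ in a cell $b\subset U_a$. Replace each point independently by a uniformly chosen agent of its subcell, and call the resulting set $Z'$. By (b), some $t\in\mathcal T_Y$ satisfies
$$\sum_{j\in Z'}\|v_j-t(p_j)\|^s\le Ch^s\sum_{j,l\in Z',\,j\ne l}\|Y\rho_{jl}(v)\|^s.$$
By (a), each agent $i$ in a cell touching $b$ satisfies
$$\|v_i-t(p_i)\|^s\le Ch^s\sum_{j\in Z'\setminus\{i\}}\|Y\rho_{ij}(v)\|^s+C\sum_{j\in Z'}\|v_j-t(p_j)\|^s.$$
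Sum over these agents $i$ in $U_a$ and take expectations. A given agent is chosen with probability at most $\kappa/k$, and a given pair with probability at most $(\kappa/k)^2$. Hence some $t^b\in\mathcal T_Y$ satisfies the required bound on the cells of $U_a$ that touch $b$.

By (3), the fields $t^b$ of touching cells differ by at most $Ch\,\mathcal R_{U_a,s}(Y,v)$ throughout $U_a$. Since $U_a$ has boundedly many cells, any one of these fields proves the lemma. ∎

Lemma 4 lets us pass from vectors to smooth fields. Given $v$, $s$, and a choice of $Y_a$ for each cell, let $t_a\in\mathcal T_{Y_a}$ minimize $|v-t_a|_{U_a,s}$. Fix a smooth partition of unity $\chi_a$ on $\Omega$, with $\chi_a$ supported in the cells touching $a$ and $\|\nabla\chi_a\|\le C/h$. Define the *interpolant* $f$ and the cellwise constant function $\sigma$ by
$$f=\sum_a\chi_at_a,\qquad \sigma_a=\sum_{b\text{ touching }a}\mathcal R_{U_b,s}(Y_b,v).$$
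If $b$ touches $a$, both $t_a$ and $t_b$ approximate $v$ on $a$. Lemma 4 and (3) therefore give, on the cell $a$,
$$|v-t_a|_{U_a,s}+\|f-t_a\|+h\|\nabla f-\nabla t_a\|\le Ch\sigma_a. \tag{4}$$
Writing $v-t=(v-t_a)+(t_a-t)$, we obtain for every affine field $t$
$$h^d\,|v-t|_{a,s}^s\le C\int_a\big(\|f-t\|^s+h^s\sigma^s\big). \tag{5}$$

### 3.2 A useful formula for $L_w$

Let $\pi(x)=e^{-(x_1+\dots+x_d)}$ and $\pi_i=\pi(p_i)$. This weight will localize the instability near the block $B_0$. It varies by a bounded factor on each block and on each $U_a$. For $\beta\in\mathbb R^{\mathcal E}$ define
$$\langle u,v\rangle=\frac{h^d}k\sum_i\pi_iu_i^*v_i,\qquad \mathsf X_\beta(u,v)=\frac{h^d}{k^2}\sum_{(i,j)\in\mathcal E}\pi_i\beta_{ij}\,u_i^*\rho_{ij}(v),$$
$$\mathsf S(u,v)=\frac{h^d}{2k^2}\sum_{(i,j)\in\mathcal E}\min(\pi_i,\pi_j)\,\rho_{ij}(u)^*\rho_{ij}(v).$$
Write $\|v\|_\pi^2=\langle v,v\rangle$ and $\|v\|_{\mathsf S}^2=\mathsf S(v,v)$. Let $\mathcal H\subset\mathbb C^{dn}$ be the orthogonal complement of $\mathcal T$ for $\langle\cdot,\cdot\rangle$.

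We will perturb the Metropolis weights of $\pi$. Pairing opposite arcs shows that
$$w_{ij}=\min(1,\pi_j/\pi_i)+h\beta_{ij}\quad\Longrightarrow\quad\langle u,L_wv\rangle=kh^2\big(\mathsf S(u,v)+\mathsf X_\beta(u,v)\big). \tag{6}$$

**Lemma 5.** *Let $Y\in\{I_d,e_1^T\}$, $s\in\{1,2\}$ and $q\in\{2,\,4d/(4d-1)\}$. For every smooth field $f$ on $\Omega$, some $t\in\mathcal T_Y$ satisfies*
$$\sum_\alpha\pi(\alpha)\|f-t\|^s_{W^{1,q}(B_\alpha)}\le C\sum_\alpha\pi(\alpha)\|\mathrm{dist}(\nabla f,\mathcal M_Y)\|^s_{L^q(B_\alpha)}.$$

*Proof.* Let $g_\alpha=\|\mathrm{dist}(\nabla f,\mathcal M_Y)\|_{L^q(B_\alpha)}$, and let $t^\alpha\in\mathcal T_Y$ be given by Lemma 1 on $B_\alpha$. If $B_\gamma$ and $B_{\gamma'}$ share a face, Lemma 1 on their union shows that $\|t^\gamma-t^{\gamma'}\|_{W^{1,q}(B_\gamma)}\le C(g_\gamma+g_{\gamma'})$. Affine fields grow at most linearly. Summing along a coordinatewise increasing path from $0$ to $\alpha$ gives
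$$\|f-t^0\|_{W^{1,q}(B_\alpha)}\le C\sum_{0\le\gamma\le\alpha}(1+\|\alpha-\gamma\|)\,g_\gamma .$$
Multiply by $\pi(\alpha)^{1/s}=\pi(\gamma)^{1/s}\pi(\alpha-\gamma)^{1/s}$. The kernel $(1+\|\gamma\|)\pi(\gamma)^{1/s}$ is summable over $\gamma\ge0$, so Young's convolution inequality gives the claim. ∎

**Lemma 6.** *Form $f$ and $\sigma$ with $s=2$ and all $Y_a=I_d$, so that $f$ depends linearly on $v$. For all $v$ and all $\delta\in\mathbb R^{\mathcal E}$,*
$$\int_\Omega\pi\sigma^2\le C\|v\|_{\mathsf S}^2,\qquad\int_\Omega\pi\|f\|^2\le C\|v\|_\pi^2, \tag{7}$$
$$\|L_\delta v\|_\pi\le Ch\,\|L_\delta\|\,\|v\|_{\mathsf S}. \tag{8}$$
*If $v\in\mathcal H$, then*
$$\|v\|_\pi^2+\int_\Omega\pi\big(\|f\|^2+\|\nabla f\|^2\big)\le C\|v\|_{\mathsf S}^2. \tag{9}$$

*Proof.* The boxes $U_a$ have bounded overlap, which gives the first bound in (7). The second follows from (3), because a least-squares fit satisfies $|t_a|_{U_a,2}\le|v|_{U_a,2}$.

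On the cell $a$, the vector $L_\delta v$ agrees with $L_\delta$ applied to the restriction of $v-t_a$ to $U_a$. By (4), $|L_\delta v|_{a,2}\le Ch\|L_\delta\|\sigma_a$. Squaring and summing with the weights gives (8).

By (4), $\mathrm{dist}(\nabla f,\mathbb RI_d)\le C\sigma$. Lemma 5 and (7) give $t\in\mathcal T$ with
$$\int_\Omega\pi\big(\|f-t\|^2+\|\nabla f-\nabla t\|^2\big)\le C\|v\|_{\mathsf S}^2.$$
If $v\in\mathcal H$, then (5) gives $\|v\|_\pi^2+\|t\|_\pi^2=\|v-t\|_\pi^2\le C\|v\|_{\mathsf S}^2$. By (3), $\|t\|_\pi$ controls $\|t\|_{L^2(B_0)}$, and hence the coefficients of $t$. Since $\int_\Omega\pi\,(1+\|x\|^2)\le C$, we obtain (9). ∎

## 4. Directed graphs with few lost edges

### 4.1 Spectrum of the bearing Laplacian

*Proof of Theorem 1, Parts I and II.* Take $h=1/N$, so that $e^{-d}\le\pi\le1$ and $h$ has order $r$. Up to constant factors, $\|v\|_\pi^2$ equals $h^dk^{-1}\|v\|^2$, and $\|v\|_{\mathsf S}^2$ equals $h^{d-2}k^{-2}v^*L_{\mathbf 1}v$. Thus (9) and (8) give
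$$v^*L_{\mathbf 1}v\ge ckr^2\,\mathrm{dist}(v,\mathcal T)^2,\qquad\|L_\delta v\|^2\le\frac Ck\|L_\delta\|^2\,v^*L_{\mathbf 1}v.$$

Let $w$ have loss at most $m$, and put $\delta=\mathbf 1-w$. The block diagonal part of $L_\delta$ has norm at most $m$. By the Schur test, so does its off-diagonal part. Therefore
$$\mathrm{Re}\,v^*L_wv\ \ge\ v^*L_{\mathbf 1}v-\frac{Cm}{\sqrt k}\|v\|\,(v^*L_{\mathbf 1}v)^{1/2}\ \ge\ \frac12v^*L_{\mathbf 1}v-\frac{Cm^2}k\|v\|^2.$$
Applying this to an eigenvector proves Part II.

If $m/(kr)$ is below a small constant, the right side is at least $ckr^2\|v\|^2$ for all $v$ in the Euclidean orthogonal complement of $\mathcal T$. Hence $\mathrm{Null}(L_w)=\mathcal T$. The component $v$ of a solution $x$ in this complement satisfies $\frac12\frac{d}{d\tau}\|v\|^2=-v^TL_wv$, which gives the stated decay. Finally, $\dot x=-L_wv$ is integrable, so $x$ converges. ∎

### 4.2 A condition for bearing equivalence

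At generic positions, the null space survives a much larger loss. The proof uses a degenerate placement, in the spirit of Tay's (1993) proof of Laman's theorem.

**Proposition 1.** *Let the well-spread formation be generic, and let $1\le m\le k/(5\kappa)$. Then every directed subgraph with loss at most $m$ is bearing equivalent.*

*Proof.* We first order the agents so that agent $2$ senses agent $1$, and every agent $i\ge3$ senses two earlier agents $i'$ and $i''$.

Every cell has at least $3m+2$ agents. Choose agents $1$ and $2$ in one cell so that $2$ senses $1$. Next list the agents of that cell that sense both. This omits at most $2m$ agents of the cell, so at least $m+2$ are listed. Each omitted agent senses at least two listed agents and can be appended. Continue cell by cell, always taking a cell that touches a completed one.

The entries of the bearing Laplacian are rational functions of the positions. It therefore suffices to find one placement at which its rank is at least $dn-d-1$. For small $\zeta>0$, put
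$$\tilde p_1=0,\qquad\tilde p_2=e_1,\qquad\tilde p_i=\tilde p_{i'}+\zeta^ie_{l(i)},\quad l(i)\in\{1,2\}.$$
By induction, the direction of every difference $\tilde p_i-\tilde p_j$ tends to $\pm e_1$ or $\pm e_2$ as $\zeta\to0$. Choose $e_{l(i)}$ orthogonal to the limiting direction of $\tilde p_{i'}-\tilde p_{i''}$.

In the limit, the bearing Laplacian splits into $d$ scalar Laplacians. The $l$-th one uses the arcs whose limiting direction is not $\pm e_l$. In each of them, every agent $i\ge3$ has an arc to an earlier agent, and so does agent $2$ if $l\ne1$. By the maximum principle, a null vector is determined by its values at agents $1$ and $2$ if $l=1$, and at agent $1$ otherwise. The limit thus has nullity at most $d+1$, and the same holds for small $\zeta$. ∎

## 5. Directed graphs beyond the threshold

### 5.1 A prescribed left eigenvector

For fixed $u$, the condition that $u$ be a left eigenvector is linear in the gains. It can therefore be solved by duality, as in the theorem of Oettli and Prager (1964) for interval matrices. The required dual estimate says that the numbers $u_i^T\rho_{ij}(v)$ control both $\mathsf S(u,v)$ and $\langle u,v\rangle$. To prove it, we choose a $u$ that vanishes nowhere.

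For $\beta\in\mathbb R^{\mathcal E}$, let $\hat\beta$ be the function whose value on a cell is the largest $|\beta_{ij}|$ over arcs with tail in that cell. For $1\le\ell<\infty$, put $[\beta]_\ell=\max_\alpha\|\hat\beta\|_{L^\ell(B_\alpha)}$.

**Lemma 7.** *If $h\le c$, there are a nonzero real $u\in\mathcal H$ and $\beta^0,\beta^1\in\mathbb R^{\mathcal E}$ such that, for all $v$,*
$$\mathsf S(u,v)+\mathsf X_{\beta^0}(u,v)=0,\qquad\langle u,v\rangle+\mathsf X_{\beta^1}(u,v)=0.$$
*Moreover, $[\beta^0]_{4d}+[\beta^1]_{4d}\le C$, and $\hat\beta^0$ vanishes outside $B_0$.*

*Proof.* **Step 1: the vector $u$.** Let $D=(0,\frac12)^d$ and $D'=(\frac18,\frac38)^d$, and let $o$ be their common center. Choose $4d$ distinct points $x_\iota\in D'$ and vectors $y_\iota\in\{\pm e_1,\dots,\pm e_d\}$ such that the vectors
$$\big(y_\iota,\ y_\iota^T(x_\iota-o)\big)\in\mathbb R^{d+1} \tag{10}$$
run through all $(\pm e_l,\pm\frac1{16})$. Their convex hull contains a neighborhood of $0$. Choose disjoint closed balls $O_\iota\subset D'$ centered at the $x_\iota$. Take them so small that the convex hull still contains a fixed ball around $0$ when each $x_\iota$ moves within $O_\iota$.

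Since $d\ge2$, the unit sphere is path connected. Hence there is a smooth unit field $y$ that equals $y_\iota$ on $O_\iota$ and $e_1$ outside $D'$: turn from $y_\iota$ to $e_1$ across a thin shell around each ball. Fix nonzero smooth functions $\psi_\iota\ge0$ supported in $O_\iota$. All these choices depend only on $d$.

Take inner products $\langle\cdot,\cdot\rangle$ with the fields $e_1,\dots,e_d,x-o$, which span $\mathcal T$. For the field $y$, they form a vector of norm at most $C$. For $\psi_\iota y$, they form a multiple of (10), with $x_\iota$ replaced by a weighted centroid in $O_\iota$. The multiplier is at least $c$ when $h$ is small. Hence there are $\lambda_\iota\in[0,C]$ such that
$$u_i=\Big(1+\sum_\iota\lambda_\iota\psi_\iota(p_i)\Big)y(p_i)$$
defines an element of $\mathcal H$. We have $1\le\|u_i\|\le C$ and $\|\rho_{ij}(u)\|\le C$. Also, $\rho_{ij}(u)=0$ unless $p_i$ is within $Ch$ of $D'$.

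**Step 2: the bound for $\mathsf S(u,v)$.** Fix a real $v$. Put $\phi_{ij}=u_i^T\rho_{ij}(v)$ and $q=4d/(4d-1)$. Define cellwise constant functions by
$$\bar\phi_a=k^{-2}\sum_{i\in a}\sum_j|\phi_{ij}|,\qquad\bar\rho_a=k^{-2}\sum_{i\in a}\sum_j\|\rho_{ij}(v)\|,$$
where $j$ runs over the neighbors of $i$. Form $f$ and $\sigma$ with $s=1$, taking $Y_a$ to be the value of $y^T$ at the center of $a$. By (4) and the splitting $v=(v-t_a)+t_a$, on each cell $a$ we have
$$\mathrm{dist}(\nabla f,\mathcal M_{Y_a})\le C\sigma,\qquad\bar\rho\le C\sigma+C\,\mathrm{dist}(\nabla f,\mathbb RI_d). \tag{11}$$
The field $y$ is Lipschitz, and $u_i$ is a multiple of $y(p_i)$ by a factor of at least $1$. Therefore
$$\sigma_a\le C\sum_{b\text{ within }Ch\text{ of }a}(\bar\phi_b+h\bar\rho_b). \tag{12}$$
The terms $h\bar\rho_b$ are needed only when $a$ is within $Ch$ of $D'$, because $y$ is constant elsewhere. For small $h$, these terms involve only cells of $D$.

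Apply Lemma 1 on $D$ with $\mathcal M_*$. By (11), it gives a polynomial field $t$ with $\nabla t\in\mathcal M_*$ and
$$\|f-t\|_{W^{1,q}(D)}\le C\|\sigma\|_{L^q(D)}.$$
Let $W(x)$ be the skew part of $\nabla t(x)$. Let $O'_\iota$ be the ball concentric with $O_\iota$ of half the radius. For small $h$, the cells meeting $O_\iota'$ have $Y_a=y_\iota^T$, so (11) gives
$$\|Wy_\iota\|\le C\sigma+C\|\nabla f-\nabla t\|\quad\text{on }O'_\iota.$$
The matrix field $W$ lies in a fixed finite-dimensional space of polynomials. On this space, $\sum_\iota\|Wy_\iota\|_{L^q(O'_\iota)}$ is a norm, because the $y_\iota$ span $\mathbb R^d$. Hence $\|W\|_{L^q(D)}\le C\|\sigma\|_{L^q(D)}$.

Together with (11) and (12), this yields
$$\|\bar\rho\|_{L^q(D)}+\|\mathrm{dist}(\nabla f,\mathbb RI_d)\|_{L^q(D)}\le C\|\sigma\|_{L^q(D)}\le C\|\bar\phi\|_{L^q(B_0)}+Ch\|\bar\rho\|_{L^q(D)}.$$
For small $h$ we absorb the last term:
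$$\|\bar\rho\|_{L^q(D)}+\|\mathrm{dist}(\nabla f,\mathbb RI_d)\|_{L^q(D)}\le C\|\bar\phi\|_{L^q(B_0)}. \tag{13}$$
By the properties of $\rho_{ij}(u)$ in Step 1,
$$|\mathsf S(u,v)|\le C\int_D\bar\rho\le C\|\bar\phi\|_{L^q(B_0)}. \tag{14}$$

**Step 3: the bound for $\langle u,v\rangle$.** Put $\Phi=\sum_\alpha\pi(\alpha)\|\bar\phi\|_{L^q(B_\alpha)}$. By (12) and (13),
$$\sum_\alpha\pi(\alpha)\|\sigma\|_{L^q(B_\alpha)}\le C\Phi.$$
The distance from $\nabla f$ to $\mathcal M_{e_1^T}$ is controlled by (11) outside $D$, and by (13) inside $D$. Lemma 5 therefore gives $t\in\mathcal T_{e_1^T}$ with
$$\sum_\alpha\pi(\alpha)\|f-t\|_{W^{1,q}(B_\alpha)}\le C\Phi.$$
Comparison with (13) on $D$ shows that the constant skew part $W_0$ of $\nabla t$ has norm at most $C\Phi$. Replacing $t$ by $t-W_0x$ preserves the last bound, since $\sum_\alpha\pi(\alpha)(1+\|\alpha\|)\le C$. So we may assume $t\in\mathcal T$. As $u\in\mathcal H$, inequality (5) gives
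$$|\langle u,v\rangle|=|\langle u,v-t\rangle|\le C\int_\Omega\pi\big(\|f-t\|+h\sigma\big)\le C\Phi. \tag{15}$$

**Step 4: duality.** The right sides of (14) and (15) are seminorms of $\phi\in\mathbb R^{\mathcal E}$. Thus $\mathsf S(u,v)$ and $\langle u,v\rangle$ are well-defined linear functionals of $\phi$ on the range of $v\mapsto\phi$. By the Hahn–Banach theorem, they extend to $\mathbb R^{\mathcal E}$ with the same bounds. Write the two extensions as
$$\phi\mapsto-\frac{h^d}{k^2}\sum_{(i,j)\in\mathcal E}\pi_i\beta_{ij}\phi_{ij},$$
with $\beta=\beta^0$ and $\beta=\beta^1$ respectively. This gives the two identities.

To bound $\beta$, test with $\phi$ supported on one arc in each cell of $B_\alpha$. Take an arc at which $|\beta_{ij}|$ is largest, and give $\phi_{ij}$ the sign of $\beta_{ij}$. This shows that $\int_{B_\alpha}\hat\beta g\le C\|g\|_{L^q(B_\alpha)}$ for every cellwise constant $g\ge0$. Hence $\|\hat\beta\|_{L^{4d}(B_\alpha)}\le C$. For $\beta^0$ and $\alpha\ne0$, the right side of (14) is zero, so $\hat\beta^0=0$ on $B_\alpha$. ∎

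### 5.2 Spectrum of the bearing Laplacian

Lemma 7 bounds the changes of the gains only in an averaged sense. We now show that the instability survives truncation and a further small perturbation.

**Proposition 2.** *There are $h_0,c_1,C_1>0$, depending only on $d$ and $\kappa$, with $C_1h_0<1$ and the following property. For every power of two $h\in[1/N,h_0]$ there is $w^0\in[1-C_1h,1]^{\mathcal E}$ such that, whenever $w\in\mathbb R^{\mathcal E}$ satisfies*
$$\|L_w-L_{w^0}\|\le c_1kh,$$
*the matrix $L_w$ has an eigenvalue with real part at most $-c_1kh^2$.*

*Proof.* By (9), $\mathsf S$ is an inner product on $\mathcal H$. We use it to identify forms on $\mathcal H$ with operators.

**Step 1: a bound for $\mathsf X_\beta$.** Let $v',v\in\mathcal H$, and let $f',\sigma'$ be associated with $v'$ as in Lemma 6. The Cauchy–Schwarz inequality and (5) with $t=0$ give
$$|\mathsf X_\beta(v',v)|^2\le C\|v\|_{\mathsf S}^2\int_\Omega\pi\hat\beta^2\big(\|f'\|^2+h^2\sigma'^2\big).$$
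Since $\hat\beta$ is constant on cells, $\hat\beta\le h^{-1/2}[\beta]_{2d}$. Hölder's inequality and the embedding $W^{1,1}\subset L^{d/(d-1)}$, applied to $\|f'\|^2$, give
$$\int_{B_\alpha}\hat\beta^2\|f'\|^2\le C[\beta]_{2d}^2\,\|f'\|_{L^2(B_\alpha)}\|f'\|_{W^{1,2}(B_\alpha)}.$$
Suppose that $\hat\beta$ vanishes outside a union of blocks $\Omega'$. Summing over these blocks and using (7) and (9), we get
$$|\mathsf X_\beta(v',v)|^2\le C[\beta]_{2d}^2\,\|v\|_{\mathsf S}^2\left(\Big(\int_{\Omega'}\pi\|f'\|^2\Big)^{1/2}\|v'\|_{\mathsf S}+h\|v'\|_{\mathsf S}^2\right). \tag{16}$$
In particular, $\mathsf X_\beta$ has norm at most $C[\beta]_{2d}\le C[\beta]_{4d}$.

**Step 2: the hypotheses of Lemma 3.** Take $u,\beta^0,\beta^1$ from Lemma 7. Fix a constant $\eta\in(0,1]$ so small that $\mathsf X_{\eta\beta^1}$ has norm at most $1/4$. Put $\beta=\beta^0+\eta\beta^1$. Let $X$ and $G$ represent $\mathsf X_\beta$ and $\langle\cdot,\cdot\rangle$. Then $\|X\|\le C$.

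Divide $B_0$ into $J^d$ equal cubes. Let $\mathcal H_0$ consist of those $v'\in\mathcal H$ whose interpolant has mean zero on each of these cubes. Its codimension is at most $dJ^d$. For $v'\in\mathcal H_0$, the Poincaré inequality and (9) give $\|f'\|_{L^2(B_0)}\le CJ^{-1}\|v'\|_{\mathsf S}$. By (16) with $\Omega'=B_0$,
$$|\mathsf X_{\beta^0}(v',v)|\le C(J^{-1}+h)^{1/2}\|v'\|_{\mathsf S}\|v\|_{\mathsf S}.$$
Choose the constants $J$ and $h_0$ so that the coefficient is at most $1/4$. If $\Pi$ is the $\mathsf S$-orthogonal projection onto $\mathcal H_0$, then $\|\Pi X\|\le1/2$, and $(I-\Pi)X$ has rank at most $dJ^d$. This is hypothesis 1.

By (16) with $\Omega'=\Omega$, by (7), and by Young's inequality,
$$|\mathsf X_\beta(v,v)|\le C\|v\|_\pi^{1/2}\|v\|_{\mathsf S}^{3/2}+Ch^{1/2}\|v\|_{\mathsf S}^2\le\tfrac12\|v\|_{\mathsf S}^2+z_0\|v\|_\pi^2$$
for small $h_0$ and a constant $z_0\ge1$. This is hypothesis 2.

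By Lemma 7, $u$ is $\mathsf S$-orthogonal to the range of $I+X+\eta G$. This is hypothesis 3. Lemma 3 now supplies $\delta_0>0$ depending only on $d$ and $\kappa$.

**Step 3: truncation.** Obtain $\beta'$ from $\beta$ by setting it to zero on all arcs whose tail lies in a cell with $\hat\beta>T$. Then
$$[\beta-\beta']_{2d}\le[\beta]_{4d}^2/T.$$
Fix the constant $T$ so that $\mathsf X_{\beta-\beta'}$ has norm at most $\delta_0/2$.

Let $w'$ be the weights in (6) for $\beta'$. They satisfy $|w'_{ij}-1|\le T'h$ for a constant $T'$. Put $C_1=2T'$, and decrease $h_0$ so that $C_1h_0<1$. Then
$$w^0=w'/(1+T'h)$$
lies in $[1-C_1h,1]^{\mathcal E}$.

**Step 4: conclusion.** Suppose $\|L_w-L_{w^0}\|\le c_1kh$. Then $(1+T'h)L_w=L_{w'}+L_\delta$ with $\|L_\delta\|\le2c_1kh$. By (8) and (9), the form $(kh^2)^{-1}\langle\cdot,L_\delta\,\cdot\rangle$ has norm at most $Cc_1$ on $\mathcal H$. Choose $c_1\le\eta/4$ so that this is at most $\delta_0/2$.

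By (6), the form $(kh^2)^{-1}\langle\cdot,(1+T'h)L_w\,\cdot\rangle$ is represented by $I+X+E$ with $\|E\|\le\delta_0$. Lemma 3 gives $z$ with $\mathrm{Re}\,z>\eta/2$ and a nonzero $v\in\mathcal H$ such that
$$(1+T'h)L_wv+zkh^2v$$
is orthogonal to $\mathcal H$ for $\langle\cdot,\cdot\rangle$. This vector lies in the complexification of $\mathcal T$. Hence $-zkh^2/(1+T'h)$ is an eigenvalue of the map induced by $L_w$ modulo $\mathcal T$, and therefore of $L_w$. Its real part is at most $-\eta kh^2/4$. ∎

*Proof of Theorem 1, Part IV.* Choose a power of two $h$ with $\varepsilon/(2C_1)<h\le\varepsilon/C_1$. Since $1/N\le r$, the assumption on $\varepsilon$ puts $h$ in $[1/N,h_0]$. For small $\zeta>0$, the gains $w=(1-\zeta)w^0+\zeta\mathbf 1$ lie in $[1-\varepsilon,1]$ and satisfy the hypothesis of Proposition 2.

By Part I, some minor of $L_w$ of order $dn-d-1$ is nonzero at $\zeta=1$. It is a polynomial in $\zeta$, so $\mathrm{Null}(L_w)=\mathcal T$ for all but finitely many $\zeta$. ∎

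### 5.3 From gains to deleted edges

*Proof of Theorem 1, Part III.* Choose a power of two $h$ with
$$\frac m{8C_1k}<h\le\frac m{4C_1k}.$$
The assumption on $m$ puts $h$ in $[1/N,h_0]$. It also lets us assume that $\mu=C_1kh>m/8$ exceeds any given constant. Take $w^0$ from Proposition 2. The numbers $1-w^0_{ij}$ lie in $[0,1]$, and their row and column sums are at most $\mu$.

Put $\vartheta=c_1/(24C_1)$. Partition the unit sphere into a constant number $J'$ of sets of diameter at most $\vartheta$, and classify the arcs by their bearings. Within one class, every $P_{ij}$ is within $2\vartheta$ of a fixed projection.

Apply Lemma 2 to each class separately. Use Bernoulli variables with means $1-w^0_{ij}$, and the vectors $a_{ij}=(e_i,e_j)\in\mathbb R^{2n}$. The variance matrix has nonnegative entries and row sums at most $4\mu$, so its norm is at most $4\mu$. We obtain $\omega_{ij}\in\{0,1\}$ such that, with $w=\mathbf 1-\omega$ and $\delta=w-w^0$,
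$$\Big\|\sum_{(i,j)\text{ in the class}}\delta_{ij}\,a_{ij}a_{ij}^T\Big\|\le8\sqrt\mu. \tag{17}$$

The two diagonal $n\times n$ blocks in (17) are the diagonal matrices of row sums and of column sums of $\delta$ over the class. So the row and column sums of $\omega$ are at most $\mu+8J'\sqrt\mu\le2\mu$ for large $\mu$. Hence $\mathrm{loss}(w)\le4\mu\le m$, and the row and column sums of $|\delta_{ij}|$ are at most $3\mu$.

The upper right block in (17) is the matrix $(\delta_{ij})$ restricted to the class. Thus the scalar Laplacian of the class, with weights $\delta$, has norm at most $16\sqrt\mu$. If every $P_{ij}$ is replaced by the fixed projection of its class, then $L_\delta$ becomes a sum of $J'$ Kronecker products, of total norm at most $16J'\sqrt\mu$. By the Schur test, this replacement changes $L_\delta$ by at most $12\vartheta\mu$. Therefore
$$\|L_w-L_{w^0}\|\le16J'\sqrt\mu+12\vartheta\mu\le c_1kh$$
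for large $\mu$.

Proposition 2 gives an eigenvalue with real part at most $-c_1kh^2\le-cm^2/k$. For generic $p$, Proposition 1 shows that the subgraph is bearing equivalent. ∎

### 5.4 Examples

**Lattices.** Place the agents on a cubic lattice in the unit cube, and join those at distance at most $r$. If $r\le1$ is at least a sufficiently large multiple of the spacing, the formation is well-spread with $\kappa$ depending only on $d$. When this multiple is fixed and $n$ is large, the gain margin has order $n^{-1/d}$.

**Random positions.** Draw $n$ independent uniform points in the cube and join those at distance at most $r$, where $nr^d\ge C\log n$ and $r\to0$. Apply Chernoff's bound to a grid of cubes of diameter slightly below $\theta r$. It shows that, with probability tending to one, the formation is well-spread with $k$ of order $nr^d$ and $\kappa$ depending only on $d$. The positions are almost surely generic. So the least destabilizing loss has order $1+nr^{d+1}$, while every subgraph with loss at most $cnr^d$ is bearing equivalent. If $k\le n^{1/(d+1)}$, a bounded number of suitably chosen deletions per agent makes the law diverge.

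**Distance-based control in the plane.** For $d=2$, a rotation through a right angle conjugates $P_{ij}$ to $I_2-P_{ij}$. Thus $-L_w$ is similar to the Jacobian at $p$ of the law
$$\dot x_i=\sum_jw_{ij}\big(\|x_j-x_i\|-\|p_j-p_i\|\big)\frac{x_j-x_i}{\|x_j-x_i\|}.$$
The subgraphs and gains of Parts III and IV therefore also make the target an unstable equilibrium of this nonlinear law.

## 6. Conclusion

For every well-spread formation with large degree $k$ and small range $r$, the linear bearing law tolerates the loss of order $kr$ directed edges per agent, and a loss of order $1+kr$ can make it diverge. The gain margin has order $r$. Beyond the threshold, and for losses $m\le ck$, the worst divergence rate has order $m^2/k$. The instability found by Sun, Zhao and Zelazo (2023) thus occurs at every such configuration, on graphs that are almost undirected and, for generic positions, bearing equivalent.

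The constants come partly from compactness arguments, and we have not estimated them. The destabilizing edges are chosen adversarially, so the theorem does not give the threshold for independent random failures. It also leaves open the least loss that can destroy bearing equivalence at a nongeneric configuration.

## References

Diening, L. and Gmeineder, F. (2021). Sharp trace and Korn inequalities for differential operators. arXiv:2105.09570.

Karimian, A. and Tron, R. (2020). Bearing-only consensus and formation control under directed topologies. *American Control Conference*. arXiv:1910.00183.

Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375. arXiv:1901.06731.

Mou, S., Belabbas, M.-A., Morse, A.S., Sun, Z., and Anderson, B.D.O. (2016). Undirected rigid formations are problematic. *IEEE Transactions on Automatic Control*, 61(10). arXiv:1503.00812.

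Oettli, W. and Prager, W. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6.

Shi, J. and Zelazo, D. (2025). Extending the leader-first follower structure for bearing-only formation control on directed graphs. arXiv:2501.12355.

Sudakov, B. and Vu, V.H. (2008). Local resilience of graphs. *Random Structures & Algorithms*, 33(4).

Sun, Z., Zhao, S., and Zelazo, D. (2023). Characterizing bearing equivalence in directed graphs. arXiv:2303.05576.

Tay, T.-S. (1993). A new proof of Laman's theorem. *Graphs and Combinatorics*, 9.

Tegling, E., Bamieh, B., and Sandberg, H. (2023). Scale fragilities in localized consensus dynamics. *Automatica*, 153. arXiv:2203.11708.

Theran, L., Zelazo, D., Dewar, S., and Schulze, B. (2026). Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing. arXiv:2609.13423.

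Trinh, M.H., Zhao, S., Sun, Z., Zelazo, D., Anderson, B.D.O., and Ahn, H.-S. (2019). Bearing-based formation control of a group of agents with leader-first follower structure. *IEEE Transactions on Automatic Control*, 64(2).

Zhao, S. and Zelazo, D. (2015). Bearing-based formation stabilization with directed interaction topologies. *IEEE Conference on Decision and Control*. arXiv:1508.06961.

Zhao, S. and Zelazo, D. (2016). Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Transactions on Automatic Control*, 61(5). arXiv:1408.6552.
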